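# THE DESIGNS FOR WHICH DERIVATIVES OF THE KERNEL REGRESSION ESTIMATOR ARE UNIFORMLY CONSISTENT

Claude

*Autonomous unpublished manuscript*

The $N$th derivative of a regression function $m$ of one variable can be estimated by differentiating the Nadaraya–Watson estimator $N$ times. Schuster and Yakowitz (1979) bounded the probability of a large uniform error when the design points have a density with $N+1$ continuous derivatives.

We find the necessary and sufficient condition on the design for this estimate to be consistent for all $m\in C^N$ and all slowly decreasing bandwidths. Consistency is uniform on compact subsets of an open interval in the support of the design, and the kernel is any smooth density with sufficiently light tails. For $N=1$ the condition is that adjacent short intervals of equal length have asymptotically equal probabilities, which allows singular designs. For $N\ge2$ it is that the design have a positive density whose derivative of order $N-2$ is in the little Zygmund class. Under this condition and a moment of order $s>1$ for the response we extend the Schuster–Yakowitz inequality, and for independent noise we give a companion lower bound. When the condition fails, consistency fails already for $m(x)=x$.

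*AMS subject classification.* 62G08, 62G20.
*Key words and phrases.* Nonparametric regression, derivative estimation, singular design, symmetric measure, Zygmund class.

## 1. Introduction.

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ of real random variables, and let $m(x)=E[Y|X=x]$. We call the distribution $\mu$ of $X$ the *design*. It is not assumed to have a density. The kernel estimator of Nadaraya (1964) and Watson (1964), with kernel $k$ and bandwidths $a_n\to0$, is

$$m_n(x)=\sum_{i=1}^nY_i\,k((x-X_i)/a_n)\Big/\sum_{i=1}^nk((x-X_i)/a_n).\tag{1}$$

Derivatives of $m$ are needed, for instance, to identify a differential equation from noisy measurements, and the most direct estimate of $m^{(N)}$ is $m_n^{(N)}$. In forming it one differentiates the design along with $m$. We ask how regular the design must be.

Fix an integer $N\ge1$ and a bounded open interval $J$. For $[a,b]\subset J$ put

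$$\mathcal E_n=\sup_{a\le x\le b}|m_n^{(N)}(x)-m^{(N)}(x)|,$$

with $\mathcal E_n=\infty$ if the denominator of (1) vanishes somewhere on $[a,b]$. Our assumptions are these.

(i) $E|Y|^s<\infty$ for some $s>1$.

(ii) Every open subinterval of $J$ has positive $\mu$-measure.

(iii) $m$ is $N$ times continuously differentiable on $J$.

(iv) $k$ is a probability density of class $C^{N+1}$, and $|k^{(j)}(u)|\le C(1+|u|)^{-2N-2}$ for $0\le j\le N+1$.

Theorem 1 of Schuster and Yakowitz (1979) states that for every $\varepsilon>0$ and all large $n$,

$$P[\mathcal E_n>\varepsilon]\le C/(na_n^{2N+2}\varepsilon^2).\tag{2}$$

Its hypotheses include $EY^2<\infty$ and a design density $g$, positive on $[a,b]$, such that $g$ and $mg$ have $N+1$ continuous derivatives. It admits some kernels with heavier tails than (iv) does. The normal density and all compactly supported $C^{N+1}$ densities satisfy (iv).

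We say that a relation holds *locally* if it holds as $h\to0$, uniformly on each compact subinterval of $J$. Write $\Delta_h^2f(x)=f(x+h)-2f(x)+f(x-h)$. The design conditions are as follows.

**Condition $D_1$.** $\mu(x,x+h]/\mu(x-h,x]\to1$ locally.

**Condition $D_N$, $N\ge2$.** On $J$, $\mu$ has a positive density $g\in C^{N-2}$, and $\Delta_h^2g^{(N-2)}=o(h)$ locally.

Every $D_N$ implies $D_1$. A positive density of class $C^{N-1}$ satisfies $D_N$, so more than two derivatives are saved in comparison with the hypotheses of (2). Some singular measures satisfy $D_1$.

In Section 2 we bound $P[\mathcal E_n>\varepsilon]$ under (i)–(iv) and $D_N$. To describe the bound, suppose that $\mu(x,x+h]/h$ is locally bounded away from $0$ and $\infty$, as it must be if $N\ge2$. For $s=2$ we obtain (2). If $s>2$ and $E[Y^2|X=x]$ is bounded on $J$, we obtain for large $n$

$$P[\mathcal E_n>\varepsilon]\le Cn(\varepsilon na_n^{N+1})^{-s}+Ca_n^{-1}\exp(-c\varepsilon^2na_n^{2N+1}).\tag{3}$$

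If the noise $\xi=Y-m(X)$ is nondegenerate and independent of $X$, and $na_n^2\to\infty$, then for large $n$

$$P[\mathcal E_n>\varepsilon]\ge c\min\{1,\ nP[|\xi|>C\varepsilon na_n^{N+1}]+a_n^{-1}\exp(-C\varepsilon^2na_n^{2N+1})\}.\tag{4}$$

In Section 3 we prove that $D_N$ is necessary, assuming nothing about the design beyond (ii). If $D_N$ fails, then for every kernel satisfying (iv) there are arbitrarily slowly decreasing bandwidths for which the estimate is inconsistent at $m(x)=x$. For a density bounded away from $0$ and $\infty$ and bounded noise variance, this happens for every bandwidth $n^{-\alpha}$ with $0<\alpha<1/(2N+1)$.

For $m_n$ itself, sharp uniform rates were obtained by Mack and Silverman (1982) and Einmahl and Mason (2005), and limit theory for singular designs by Schafgans and Zinde-Walsh (2026). Blondin (2004), following Deheuvels and Mason (2004), gave limit laws for the maximal random deviation of the derivatives. We do not seek exact constants of that kind. Bercu, Capderou and Durrieu (2016) treat the first derivative of a recursive version of (1) at a point, with $g$ twice differentiable, and Bae and Polonik (2026) treat gradients and Hessians on manifolds. The customary argument handles the numerator and denominator of (1) separately, and so needs $N$ derivatives of $g$. Local polynomial coefficients (Stone (1982)) do not need a smooth design, but they are different estimators. We know of no earlier characterization of the designs for which $m_n^{(N)}$ is uniformly consistent, and this characterization is our main contribution.

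Measures satisfying $D_1$ are called *symmetric* in analysis, and singular examples go back to Carleson (1967). Aleksandrov, Anderson and Nicolau (1999) and Doubtsov and Nicolau (2002) characterize them through harmonic extensions. These are the closest relatives of our Lemma 5. For the normal kernel, the bias at $m(x)=x$ is given by Tweedie's formula, whose derivative Brosse and Dalalyan (2026) study near boundaries and corners. The paths used in Section 3 are, for that kernel, the probability flow of Song et al. (2021). The idea of controlling distortion through a flow is in Reimann (1976).

## 2. Convergence rates for the derivatives of the kernel estimator.

For a kernel $\phi$ write $\phi_h(u)=h^{-1}\phi(u/h)$ and $\phi_h*\mu(x)=\int\phi_h(x-t)\mu(dt)$. Define

$$\begin{aligned}
p(x,h)&=\mu(x,x+h], & \omega(u)&=(1+|u|)^{-3},\\
G_h&=k_h*\mu, & H_h&=\omega_h*\mu,\\
R_{i,h}&=\big((u^ik)_h*\mu\big)/G_h, & M_hf&=\big(k_h*(f\mu)\big)/G_h .
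\end{aligned}$$

Thus $M_hm$ is the population version of (1). The letters $I,I'$ denote nondegenerate compact subintervals of $J$. By (ii), $G_h>0$ on $I$ for small $h$. Positive constants $c,C$ may change from line to line and never depend on $n$, $h$ or $\varepsilon$.

Put $\|f\|_j=\max_{i\le j}\sup_I|f^{(i)}|$. We use the Landau–Kolmogorov inequality

$$\|f\|_j\le C\|f\|_0^{1-j/N}\|f\|_N^{j/N},\qquad 0\le j\le N.\tag{5}$$

With the product and chain rules it gives

$$\|f_1f_2\|_N\le C(\|f_1\|_0\|f_2\|_N+\|f_1\|_N\|f_2\|_0),\qquad \|1/f\|_N\le C\|f\|_N,\tag{6}$$

the latter when $f$ lies between fixed positive constants. If $x_1,\dots,x_N\in I$ have mutual distances bounded below, Taylor's formula and Lagrange interpolation give

$$\|f\|_N\le C(\max_i|f(x_i)|+\|f^{(N)}\|_0).\tag{7}$$

A *cutoff* for $I$ is a smooth function $\chi$, compactly supported in $J$, that equals $1$ near $I$. By (iv),

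$$\|(u^ik)_h*((1-\chi)\mu)\|_N=O(h),\qquad 0\le i\le N.\tag{8}$$

Assumptions (i)–(iv) hold throughout this section.

**LEMMA 1.** *Assume $D_1$.*

(a) *Given $I$ and $\eta>0$, we have for $x\in I$, all small $h$ and all $L\ge1$,*
$$\mu[x-Lh,x+Lh]\le CL^{1+\eta}p(x,h),\qquad p(x,h)\ge ch^{1+\eta}.$$

(b) *If $\phi$ is piecewise continuous and $|\phi|\le C\omega$, then locally*
$$p(x,h)^{-1}\int\phi((x-t)/h)\,\mu(dt)\to\int\phi(u)\,du.$$

PROOF. Fix positive integers $r$ and $L$. By $D_1$, the ratios of the measures of the intervals $(x+ih/r,x+(i+1)h/r]$, $|i|\le rL$, tend locally to $1$. Each therefore has measure $(1+o(1))p(x,h)/r$. Riemann sums now give (b) for $\phi$ of compact support.

In particular, there is $h_0$ such that for $x\in I$ and $h\le h_0$,
$$\mu[x-2h,x+2h]\le2^{1+\eta}\mu[x-h,x+h],\qquad \mu[x-h,x+h]\le3p(x,h).$$
Iteration proves the first inequality of (a) for $Lh\le h_0$. By (ii) we then have $1\le C\mu[x-h_0,x+h_0]\le C(h_0/h)^{1+\eta}p(x,h)$, which proves the rest of (a).

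Finally, (a) with $\eta=1/2$, summed over dyadic shells, shows that the region $|x-t|>Lh$ contributes at most $CL^{-3/2}$ to the left side of (b). This proves (b) in general. ∎

**LEMMA 2.** *Under $D_N$, $h\|R_{i,h}\|_N\to0$ for $1\le i\le N$ and every $I$.*

PROOF. Let $N=1$ and $q(u)=uk(u)$. By Lemma 1(b), $R_{1,h}\to\int q$ and
$$hR_{1,h}'=\frac{(q')_h*\mu}{G_h}-R_{1,h}\frac{(k')_h*\mu}{G_h}\to\int q'-\int q\int k'=0 .$$

Let $N\ge2$, let $\chi$ be a cutoff for $I$, and put $f=(\chi g)^{(N-2)}$ and $f_0=g^{(N-2)}$. The function $f-\chi f_0$ is $C^1$ with compact support, and
$$\Delta_h^2(\chi f_0)(x)=\chi(x)\Delta_h^2f_0(x)+h\chi'(x)\{f_0(x+h)-f_0(x-h)\}+O(h^2).$$
Hence $\Delta_h^2f=o(h)$ uniformly on the line.

With $\tau(u)=(1-|u|)_+$ put $\tilde f=\tau_h*f$. Then $\tilde f-f=\frac12\int\tau(u)\Delta^2_{hu}f\,du=o(h)$ and $\tilde f''=h^{-2}\Delta_h^2f=o(1/h)$. For $\phi=u^ik$, $0\le i\le N$, it follows that
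$$(\phi_h*(\chi g))^{(N)}=h^{-2}(\phi'')_h*(f-\tilde f)+\phi_h*\tilde f''=o(1/h).$$
By (7) and (8), $\|\phi_h*\mu\|_0=O(1)$ and $\|\phi_h*\mu\|_N=o(1/h)$. Since $G_h\to g>0$ uniformly on $I$, the lemma follows from (6). ∎

**LEMMA 3.** *Under $D_N$, $(M_hm)^{(N)}\to m^{(N)}$ locally.*

PROOF. Let $z\in I$ and let $T$ be the Taylor polynomial of degree $N$ of $m$ at $z$. Expanding $T(t)$ in powers of $t-x$ gives the identity
$$M_hT=T+\sum_{i=1}^N\frac{(-h)^i}{i!}\,T^{(i)}R_{i,h}.$$
The design enters only through terms carrying a factor $h$. By Lemma 2, $(M_hT)^{(N)}(z)\to m^{(N)}(z)$ uniformly in $z$.

Let $r=m-T$ and $\eta>0$. Choose $d>0$, independent of $z$, so that $|r(t)|\le\eta|t-z|^N$ for $|t-z|\le d$. For other $t$ we have $|r(t)|\le|m(t)|+C_d|t-z|^N$. Since $E|m(X)|<\infty$, assumption (iv) and Lemma 1 give, for $j\le N$,
$$|(k_h*(r\mu))^{(j)}(z)|\le h^{-j-1}\{C\eta h^Np(z,h)+C_dh^{2N+2}\},$$
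$$|(1/G_h)^{(j)}(z)|\le Ch^{1-j}/p(z,h).$$
By the product rule, $|(M_hr)^{(N)}(z)|\le C\eta+C_dh^{N+2}/p(z,h)$. The last term tends to zero uniformly by Lemma 1(a), and $\eta$ is arbitrary. ∎

For the random error we use two inequalities for independent centered variables $\zeta_i$. For $1<s\le2$, von Bahr and Esseen (1965) proved $E|\sum\zeta_i|^s\le2\sum E|\zeta_i|^s$. For $s>2$, the Fuk–Nagaev inequality (Nagaev (1979, Corollary 1.8)) states that
$$P\Big[\big|\sum\zeta_i\big|>y\Big]\le C_sy^{-s}\sum E|\zeta_i|^s+2\exp\Big(-c_sy^2\big/\sum E\zeta_i^2\Big).$$
For an interval $\Gamma$ put $v_r(\Gamma)=E[(1+|Y|^r)1\{X\in\Gamma\}]$.

**LEMMA 4.** *Let $V_i=Y_i$ for all $i$, or $V_i=1$ for all $i$. For an interval $\Gamma$ and a probability measure $\pi$ on the line, put*
$$S(t)=n^{-1}\sum_{i=1}^nV_i1\{X_i\in\Gamma,X_i\le t\}-E[V_11\{X_1\in\Gamma,X_1\le t\}]$$
*and $Z=\int|S|\,d\pi$. Then for $\lambda>0$, with constants depending only on $s$,*
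$$P[Z>\lambda]\le Cv_s(\Gamma)n^{1-s}\lambda^{-s}+C\exp(-cn\lambda^2/v_2(\Gamma)).$$
*The last term is omitted if $s\le2$.*

PROOF. The quoted inequalities give this bound for each $|S(t)|$. By the inequalities of Markov and Jensen,
$$P[Z>\lambda]\le\frac2\lambda E(Z-\lambda/2)_+\le\frac2\lambda\sup_t\int_{\lambda/2}^\infty P[|S(t)|>y]\,dy .$$
Integration gives the result if $s\le2$ or $n\lambda^2\ge v_2(\Gamma)$. In the remaining case the asserted bound exceeds $1$ when $C$ is large. ∎

For $0\le j\le N$ put $A_j(x)=E[Yk^{(j)}((x-X)/h)]$ and $B_j(x)=E[k^{(j)}((x-X)/h)]$, and let $\hat A_j,\hat B_j$ be the corresponding sample means. When $h=a_n$, the quotient rule gives
$$h^N(M_hm)^{(N)}=\Psi(A,B),\qquad h^Nm_n^{(N)}=\Psi(\hat A,\hat B),$$
where $\Psi$ is a fixed homogeneous polynomial of degree $N+1$ divided by $B_0^{N+1}$.

REMARK. Suppose that $|A_j|,|B_j|\le Cp$ and $B_0\ge cp$ for some $p>0$. If each argument of $\Psi$ is changed by at most $\delta p$, with $\delta\le c/2$, then $\Psi$ changes by at most $C'\delta$. This follows from homogeneity and the mean value theorem.

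Call the intervals $I_l=(la_n,(l+1)a_n]$ *cells*, and put $p_l=\mu(I_l)$.

**THEOREM 1.** *Assume* (i)–(iv) *and $D_N$, and let $[a,b]$ lie in the interior of $I$. Let $l$ range over the cells contained in $I$, and put $p_*=\min p_l$. Then*
$$\beta(h)=\sup_{[a,b]}|(M_hm)^{(N)}-m^{(N)}|\to0,$$
*and there are $c,C,h_0>0$ such that, whenever $a_n\le h_0$ and $2\beta(a_n)<\varepsilon\le a_n^{-N}$,*

$$P[\mathcal E_n>\varepsilon]\le Cn(\varepsilon np_*a_n^N)^{-s}+C\sum_l\exp\{-c\varepsilon^2na_n^{2N}p_l^2/v_2(I_l)\}.\tag{9}$$

*The sum is omitted if $s\le2$.*

PROOF. The first assertion is Lemma 3. Put $h=a_n$ and $\delta=c_1\varepsilon h^N$, with $c_1$ a small constant. Partition the line into the cells contained in $I$ and two half-lines.

Define $Z_l$ by Lemma 4 with $\Gamma=I_l$, taking $\pi$ to be the average of the uniform law on $I_l$ and the unit mass at its right endpoint. Define $Z_\pm$ for the two half-lines, taking $\pi$ to be the average of the standard Cauchy law and the unit mass at the finite endpoint. Let $\Omega$ be the event that, for both choices of $V_i$, we have $Z_\pm\le\delta$ and $Z_l\le\delta p_l$ for all $l$.

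Let $x\in[a,b]$ and $f(t)=k^{(j)}((x-t)/h)$. Each of $\hat A_j(x)-A_j(x)$ and $\hat B_j(x)-B_j(x)$ is the sum over the partition of the integrals $\int_\Gamma f\,dS$. For a cell, integration by parts and (iv) give
$$\Big|\int_{I_l}f\,dS\Big|=\Big|(fS)((l+1)h)-\int_{I_l}f'S\,dt\Big|\le CZ_l\inf_{t\in I_l}\omega((x-t)/h).$$
For small $h$ the half-lines stay a fixed distance from $[a,b]$, so that $|f|+|f'|\le Ch^3/(1+t^2)$ on them. Their integrals are therefore at most $Ch^3Z_\pm$ in absolute value. On $\Omega$, Lemma 1 now yields
$$|\hat A_j(x)-A_j(x)|+|\hat B_j(x)-B_j(x)|\le C\delta\{hH_h(x)+h^3\}\le C\delta\,p(x,h).$$

Since $m$ is locally bounded and $E|m(X)|<\infty$, Lemma 1 also gives $|A_j|,|B_j|\le Cp(x,h)$ and $B_0\ge p(x,h)/2$. If $c_1$ is small, the Remark shows that on $\Omega$ we have $\hat B_0>0$ and $|m_n^{(N)}-(M_hm)^{(N)}|\le\varepsilon/2$ throughout $[a,b]$. Hence $\mathcal E_n\le\varepsilon$ on $\Omega$.

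It remains to sum the bounds of Lemma 4. The numbers $v_s(\Gamma)$ add up to $1+E|Y|^s$, which gives the first term of (9). If $s>2$, the exponential terms for the half-lines are at most $C\exp(-cn\delta^2)$. They can be absorbed in the sum because $p_l^2/v_2(I_l)\le1$. ∎

**COROLLARY 1.** *Assume* (i)–(iv) *and $D_N$. If $s>2$, assume also that $E[Y^2|X=x]$ is bounded on $J$.*

(a) *Suppose that $p(x,h)\ge ch$ locally, which is automatic for $N\ge2$. Then for each $\varepsilon>0$ and all large $n$,* (2) *holds if $s=2$ and* (3) *holds if $s>2$.*

(b) *With or without this lower bound, $\mathcal E_n\to0$ in probability if $a_n=n^{-\alpha}$ and*
$$0<\alpha<\min\Big\{\frac1{2N+1},\ \frac{1-1/s}{N+1}\Big\}.$$

PROOF. There are $O(1/a_n)$ cells, and $v_2(I_l)\le Cp_l$ when $s>2$. Insert in (9) the bound $p_*\ge ca_n$ for (a), and $p_*\ge ca_n^{1+\eta}$ with $\eta$ small for (b). ∎

The next theorem shows that neither kind of term in (9) can be dispensed with. Its proof uses standard symmetrization arguments (see Ledoux and Talagrand (1991)).

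**THEOREM 2.** *Assume* (i)–(iv)*, $D_1$ and $na_n^2\to\infty$. Suppose that $\xi=Y-m(X)$ is nondegenerate and independent of $X$. Let $l$ range over the cells contained in a fixed $I\subset(a,b)$. Then for each $\varepsilon>0$ and all large $n$,*
$$P[\mathcal E_n>\varepsilon]\ge c\min\Big\{1,\sum_l\big(np_lP[|\xi|>C\varepsilon np_la_n^N]+\exp(-C\varepsilon^2np_la_n^{2N})\big)\Big\}.$$
*In particular,* (4) *holds if $ca_n\le p_l\le Ca_n$.*

PROOF. Since $k$ is not a polynomial, $|k^{(N)}|\ge\kappa>0$ on some interval $[u_0-\rho,u_0]$ with $0<\rho<1$. Put $h=a_n$, $x_l=(l+u_0)h$ and $I_l'=(lh,(l+\rho)h]$. By Lemma 1, uniformly in $l$,
$$B_0(x_l)/p_l\to1,\qquad B_j(x_l)/p_l\to0\quad(1\le j\le N),\qquad\mu(I_l')/p_l\to\rho .$$
The sample versions are means of bounded variables with variance $O(p_l)$, and $np_l\ge h^{-1/2}$ for large $n$. By Bernstein's inequality, with probability tending to $1$ all of them are within $h^{1/8}p_l$ of their expectations. Condition on design points for which this is so.

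Then $m_n^{(N)}(x_l)=\sum_iw_{li}Y_i$, where by the product rule
$$w_{li}=(np_lh^N)^{-1}\{k^{(N)}((x_l-X_i)/h)+o(1)\}.$$
Thus $|w_{li}|\ge\gamma_l=\kappa/(2np_lh^N)$ for the $n_l\ge\rho np_l/2$ indices with $X_i\in I_l'$.

Let $\tilde\xi_i$ be the difference of $\xi_i$ and an independent copy. The sums $U_l=\sum_{X_i\in I_l'}w_{li}\tilde\xi_i$ are independent. With $\pi_l=P[|U_l|>2\varepsilon]$ we have
$$2P[\mathcal E_n>\varepsilon]\ge P\Big[\max_l\big|\sum_iw_{li}\tilde\xi_i\big|>2\varepsilon\Big]\ge\tfrac12P[\max_l|U_l|>2\varepsilon]\ge\tfrac14\min\Big\{1,\sum_l\pi_l\Big\}.$$
For the middle inequality, consider the event that $l$ is the first index with $|U_l|>2\varepsilon$. Reversing the signs of all $\tilde\xi_i$ with $X_i\notin I_l'$ preserves this event and the joint law. For one of the two choices of sign, $|\sum_iw_{li}\tilde\xi_i|\ge|U_l|$.

The same argument, applied to the single terms of $U_l$, gives
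$$\pi_l\ge\tfrac14\min\{1,n_lP[|\tilde\xi_1|>2\varepsilon/\gamma_l]\}.$$
Also $P[|\tilde\xi_1|>t]\ge cP[|\xi|>Ct]$ for all $t>0$, by nondegeneracy for small $t$ and by comparison with a median of $|\xi|$ for other $t$. This accounts for the first term.

For the second, split the terms of $U_l$ into $K=\lceil C_2\varepsilon^2np_lh^{2N}\rceil$ groups of nearly equal size. Note that $n_l/K\to\infty$ uniformly in $l$. In each group $\sum w_{li}^2\tilde\xi_i^2\ge c\gamma_l^2n_l/K$ with probability at least $1/2$, by the law of large numbers. The Paley–Zygmund inequality, applied to the signs, shows that the group sum exceeds $c\gamma_l(n_l/K)^{1/2}$ with probability at least some $c_0>0$. If $C_2$ is large, then $c\gamma_l(n_lK)^{1/2}>2\varepsilon$. Hence $\pi_l\ge c_0^K\ge c_0\exp(-C\varepsilon^2np_lh^{2N})$.

Averaging the two lower bounds for $\pi_l$ and removing the conditioning completes the proof. ∎

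## 3. Necessity of the design condition.

In this section only (ii) and (iv) are assumed. Put $q(u)=uk(u)$ and $R_h=R_{1,h}=(q_h*\mu)/G_h$. For $m(x)=x$ we have

$$M_hm(x)=x-hR_h(x).\tag{10}$$

We shall show that $D_N$ holds whenever $hR_h^{(N)}\to0$ locally.

Let $F_h$ be the distribution function with density $G_h$. Differentiation under the integral gives $\partial_hF_h=-R_hG_h$ and $\partial_hG_h=-(R_hG_h)'$. A *path* is a curve $x(t)$, $0<t\le h_0$, along which $F_t(x(t))$ is constant. We call $t$ the *level*.

Suppose that $I$ lies in the interior of $I'$. If $h_0$ is small, then through each $x\in I$, at each level $h\le h_0$, there passes a path that remains in $I'$ at all levels. Indeed, if $y'<y$ are the left endpoints of $I'$ and $I$, weak convergence and (ii) give
$$\limsup_{t\to0}F_t(y')\le\mu(-\infty,y']<\mu(-\infty,y)\le\liminf_{h\to0}F_h(y),$$
and similarly on the right.

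Since $G_t>0$ on $I'$, the implicit function theorem gives $dx(t)/dt=R_t(x(t))$. Consequently, for distinct paths $x(\cdot)$ and $y(\cdot)$ in $I'$,

$$\frac d{dt}\log G_t(x(t))=-R_t'(x(t)),\qquad\Big|\frac d{dt}\log|x(t)-y(t)|\Big|\le\sup_{I'}|R_t'|.\tag{11}$$

**LEMMA 5.** *If $hR_h'\to0$ locally, then $H_h=O(G_h)$ locally and $D_1$ holds.*

PROOF. Let $I^d$ denote the closed $d$-neighborhood of $I$, and fix $d$ with $I^{3d}\subset J$. Choose $h_0$ so that paths meeting $I$ stay in $I^d$, paths meeting $I^{2d}$ stay in $I^{3d}$, and $t|R_t'|\le\eta=1/8$ on $I^{3d}$ for $t\le h_0$. By (11), for $h\le t\le h_0$,

$$\Big(\frac ht\Big)^\eta\le\frac{G_t(x(t))}{G_h(x(h))}\le\Big(\frac th\Big)^\eta,\qquad|x(t)-y(t)|\le\Big(\frac th\Big)^\eta|x(h)-y(h)|.\tag{12}$$

Taking $t=h_0$ shows that $G_h\ge ch^\eta$ on $I^{2d}$.

Fix a path $x(\cdot)$ meeting $I$ and a level $h_1\in(0,h_0]$. Put
$$\Lambda=\max\Big\{1,\max_{h_1\le t\le h_0}\frac{H_t(x(t))}{G_t(x(t))}\Big\}<\infty .$$
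We show that $\Lambda\le C\Lambda^{1/2}$, with $C$ independent of the path and of $h_1$. By (iv) there is $C_1\ge1$ such that $t|G_t'(y)|\le C_1H_t(x)$ whenever $|y-x|\le t$. Hence for $h_1\le t\le h_0$ and $|y-x(t)|\le t$,

$$|G_t(y)/G_t(x(t))-1|\le C_1\Lambda|y-x(t)|/t.\tag{13}$$

Let $h\in[h_1,h_0]$, $L\ge1$ and $|y-x(h)|\le\min\{Lh,d\}$. Follow the path $y(\cdot)$ with $y(h)=y$ up to the level $t=\min\{h_0,(C_1\Lambda L)^2h\}$. If $t<h_0$, then (12) gives
$$|y(t)-x(t)|\le(t/h)^{1/2}Lh=t/(C_1\Lambda),$$
so that $G_t(y(t))\le2G_t(x(t))$ by (13). If $t=h_0$, the same inequality holds with $2$ replaced by the ratio of the maximum to the minimum of $G_{h_0}$ on $I^{3d}$. Returning to level $h$ by (12), we find in both cases that
$$G_h(y)\le C(t/h)^{2\eta}G_h(x(h))\le C(\Lambda L)^{1/2}G_h(x(h)).$$

Since $\omega(u-v)\ge\omega(u)\omega(v)$, we have $\omega\le C\,\omega*k$, and so $H_h\le C\,\omega_h*G_h$. Splitting this convolution at distance $d$ from $x(h)$ gives
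$$H_h(x(h))\le C\Lambda^{1/2}G_h(x(h))\int(1+|u|)^{-5/2}du+Ch^2 .$$
As $h^2\le CG_h(x(h))$, we obtain $\Lambda\le C\Lambda^{1/2}$, that is, $\Lambda\le C^2$. This proves the first assertion, and shows that (13) holds at all levels with a fixed constant.

Now fix $L\ge1$ and $K>2L$. For $x\in I$ and $|y-x|\le Lh$, follow the paths through $x$ and $y$ from level $h$ to level $Kh$. Over this range the exponent $\eta$ in (12) may be replaced by $o(1)$. Thus (12) and (13) give $|G_h(y)/G_h(x)-1|\le CL/K+o(1)$. Since $K$ is arbitrary, $G_h(y)/G_h(x)\to1$ uniformly for such $x$ and $y$.

By (iv), $|\int_{-\infty}^uk-1\{u\ge0\}|\le C\omega(u)$. Together with the first assertion, applied to $I^d$, this gives
$$|F_h(y)-\mu(-\infty,y]|\le ChH_h(y)\le ChG_h(y),\qquad y\in I^d .$$
Therefore, for small $h$, both $\mu(x,x+Lh]$ and $\mu(x-Lh,x]$ lie between $(L-C)hG_h(x)$ and $(L+C)hG_h(x)$, where $C$ does not depend on $L$. Letting $h\to0$ and then $L\to\infty$ proves $D_1$. ∎

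The next lemma is a local form of a classical Tauberian principle (Shapiro (1968)). We prove it by the reproducing formula of Calderón (1964).

**LEMMA 6.** *Let $N\ge2$ and $\psi=q^{(N)}$.*

(a) *If $0<\sigma<N$ and $\psi_h*\mu=O(h^\sigma)$ locally, then $G_h^{(N)}=O(h^{\sigma-N})$ locally.*

(b) *If $\psi_h*\mu=o(h^{N-1})$ locally, then $\mu$ has a density $g\in C^{N-2}$ on $J$, and $\Delta_h^2g^{(N-2)}=o(h)$ locally.*

PROOF. The function $\psi$ is real, integrable and not identically zero. Its Fourier transform $\hat\psi$ therefore vanishes identically on neither half-line. Choose a Schwartz function $\varphi$, with $\hat\varphi$ compactly supported away from $0$, such that $\int_0^\infty\hat\varphi(\pm t)\hat\psi(\pm t)\,dt/t=1$ for both signs. Taking Fourier transforms shows that, in the sense of distributions,
$$\mu=\int_0^\infty\Theta_t\,\frac{dt}t,\qquad\Theta_t=\varphi_t*\psi_t*\mu .$$

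Let $I$ lie in the interior of $I'$. Put $e(t)=\sup_{I'}|\psi_t*\mu|+t^N$ for $t\le1$, and $e(t)=1/t$ for $t>1$. Since $|\psi_t*\mu|\le C/t$ everywhere and $\varphi$ is a Schwartz function,
$$|\Theta_t^{(j)}|\le Ct^{-j}e(t)\quad\text{on }I,\qquad0\le j\le N.$$
Under either hypothesis, the integral converges uniformly on $I$ to a function $g$, which is a density of $\mu$ in the interior of $I$.

In case (a), splitting the integral at $t=h$ gives $g=f_1+f_2$ with $\|f_1\|_0=O(h^\sigma)$ and $\|f_2\|_N=O(h^{\sigma-N})$. Let $\chi$ be a cutoff for a smaller interval, supported in the interior of $I$. Then
$$(k_h*(\chi g))^{(N)}=h^{-N}(k^{(N)})_h*(\chi f_1)+k_h*(\chi f_2)^{(N)}=O(h^{\sigma-N}),$$
and (8) completes the proof of (a).

In case (b), $e(t)=o(t^{N-1})$ as $t\to0$. The integral then converges in $C^{N-2}(I)$, and for $x\pm h\in I$,
$$|\Delta_h^2g^{(N-2)}(x)|\le C\int_0^\infty\min\{1,h^2/t^2\}\,t^{2-N}e(t)\,\frac{dt}t=o(h).\qquad∎$$

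**LEMMA 7.** *If $N\ge2$ and $hR_h^{(N)}\to0$ locally, then $D_N$ holds.*

PROOF. Let $\bar u=\int q$. Replacing $k$ by $k(\cdot+\bar u)$ replaces $R_h(x)$ by $R_h(x+\bar uh)-\bar u$ and preserves the hypotheses. We may thus assume that $\int q=0$.

We first bound the lower derivatives of $R_h$. We have $\int_I|R_h|G_h\le\int|q|$, while by (ii) the integral of $G_h$ over any fixed subinterval of $I$ stays bounded away from zero. Hence each of $N$ fixed disjoint closed subintervals of $I$ contains a point at which $|R_h|\le C$. By (7), $\|R_h\|_N=o(1/h)$ on every $I$.

Lemma 5 now applies and gives $H_h=O(G_h)$. Therefore $R_h=O(1)$ and $(\log G_h)'=O(1/h)$ locally. By (5), $R_h'=O(h^{-1/N})=O(h^{-1/2})$ locally.

This last bound is integrable at $0$. By (11), between levels $h<t\le h_0$ the value of $\log G$ on a path changes by at most $Ct^{1/2}$, and the distance between two paths changes by a bounded factor. Taking $t=h_0$ shows that $c\le G_h\le C$ locally. Thus $\mu$ has a density $g$ on $J$, locally bounded away from $0$ and $\infty$, and $G_h\to g$ almost everywhere on $J$. Comparing at level $t$, we also have for $x,y\in I$
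$$|\log G_h(x)-\log G_h(y)|\le Ct^{1/2}+C|x-y|/t .$$
Let $h\to0$ and take $t=\min\{h_0,|x-y|^{2/3}\}$. It follows that $g$ has a positive version which is Hölder continuous of order $1/3$ on every $I$. Since $\int q=0$, this and (8) give $q_h*\mu=O(h^{1/3})$. Hence $R_h=O(h^{1/3})$ locally.

Now $\psi_h*\mu=h^N(R_hG_h)^{(N)}$, so (6) yields

$$\|\psi_h*\mu\|_0\le Ch^{1/3}\cdot h^N\|G_h\|_N+o(h^{N-1}).\tag{14}$$

Consider the statement that $h^N\|G_h\|_N=O(h^\sigma)$ on every $I$. It holds for $\sigma=0$, because $h^j|G_h^{(j)}|\le CH_h$. If it holds for $\sigma$, then (14), Lemma 6(a) and (7) show that it holds for $\min\{\sigma+1/3,N-1\}$. After finitely many steps it holds for $\sigma=N-1$. Then (14) gives $\psi_h*\mu=o(h^{N-1})$ locally, and Lemma 6(b) completes the proof. ∎

**THEOREM 3.** *Assume* (ii) *and* (iv)*, and suppose that $D_N$ fails. Let $Y=X+\xi$ with $E|\xi|<\infty$ and $E[\xi|X]=0$, so that $m(x)=x$. Then there are $[a,b]\subset J$ and $\varepsilon>0$ with the following properties.*

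(a) *For every sequence $\underline a_n\to0$ there are bandwidths $a_n\ge\underline a_n$, $a_n\to0$, such that $P[\mathcal E_n>\varepsilon]\to1$.*

(b) *Suppose in addition that $\mu$ has a density on $J$ bounded away from $0$ and $\infty$, and that $E[\xi^2|X]$ is bounded. Then $\limsup P[\mathcal E_n>\varepsilon]=1$ for $a_n=n^{-\alpha}$, whenever $0<\alpha<1/(2N+1)$.*

PROOF. By (10) and Lemmas 5 and 7, there are $[a,b]\subset J$, $\varepsilon>0$, $h_r\downarrow0$ and $x_r\in[a,b]$ such that $G_{h_r}(x_r)>0$ and
$$|(M_{h_r}m)^{(N)}(x_r)-m^{(N)}(x_r)|\ge2\varepsilon .$$

(a) With the bandwidth held at $h_r$, the law of large numbers gives $m_n^{(N)}(x_r)\to(M_{h_r}m)^{(N)}(x_r)$ almost surely. Choose $n_1<n_2<\cdots$ so that for $n\ge n_r$ we have $\underline a_n\le h_r$, and the error at $x_r$ with bandwidth $h_r$ exceeds $\varepsilon$ with probability at least $1-1/r$. Put $a_n=h_r$ for $n_r\le n<n_{r+1}$, and $a_n=\max\{h_1,\underline a_n\}$ for $n<n_1$.

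(b) Write $h=h_r$ and take $n=\lceil h^{-1/\alpha}\rceil$, so that $a_n/h=1+O(1/n)$. At the point $x_r$, compute $A_j,B_j$ with bandwidth $h$ and $\hat A_j,\hat B_j$ with bandwidth $a_n$. By (iv) and the bounds on the density, $|A_j|,|B_j|\le Ch$ and $B_0\ge ch$. Moreover $\hat A_j-A_j$ and $\hat B_j-B_j$ have mean $O(1/n)$ and variance $O(h/n)$. The Remark in Section 2 gives
$$a_n^Nm_n^{(N)}(x_r)-h^N(M_hm)^{(N)}(x_r)=O_P((nh)^{-1/2})=o_P(h^N).$$
Since $(M_hm)^{(N)}(x_r)=O(h^{-N})=o(n)$, it follows that $m_n^{(N)}(x_r)-(M_hm)^{(N)}(x_r)\to0$ in probability as $r\to\infty$. This proves (b). ∎

**COROLLARY 2.** *Assume* (ii)*,* (iv) *and $EX^2<\infty$. Then $D_N$ holds if and only if $\mathcal E_n\to0$ in probability for every $[a,b]\subset J$, every response $Y$ satisfying* (i) *and* (iii)*, and every sequence $a_n\to0$ with $a_n\ge1/\log(n+1)$.*

PROOF. For sufficiency use Theorem 1, with $s$ replaced by $\min\{s,2\}$, together with Lemma 1(a). For necessity use Theorem 3(a) with $Y=X$. The moment condition on $X$ serves only to make this response satisfy (i). ∎

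## 4. Examples and an identification application.

We first exhibit a singular design satisfying $D_1$. Let $J=(0,1)$ and let $\mu$ be the Riesz product
$$\prod_{j\ge1}\big(1+\tfrac12j^{-1/2}\cos2\pi4^jx\big)\,dx,\qquad0\le x\le1 .$$
It is singular because the squares of its coefficients have a divergent sum (Zygmund (1959, Chapter V, Section 7)).

Fix a small $\eta>0$ and choose $r$ with $4^{-r-1}\le\eta h<4^{-r}$. The logarithm of the product of the first $r$ factors has derivative $o(4^r)=o(1/h)$. That product is therefore constant on $[x-h,x+h]$ up to a factor $1+o(1)$. The remaining factors define a measure of period $4^{-r-1}$, which gives any two intervals of length $h$ positive masses in the ratio $1+O(\eta)$. Hence (ii) and $D_1$ hold. By Corollary 1, $m_n'$ is uniformly consistent for suitable bandwidths, although all the design points lie in a fixed set of Lebesgue measure zero.

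For $N\ge2$, condition $D_N$ does not require $g^{(N-1)}$ to exist. The function $\sum_jj^{-1/2}2^{-j}\cos2^jx$ has second differences $o(h)$ and is differentiable almost nowhere (Zygmund (1959, Chapters II and V)). After addition of a constant and normalization, it may serve as $g^{(N-2)}$. On the other hand, a single corner in $g^{(N-2)}$ violates $D_N$. Thus the density proportional to $1+|x|$ on $(-1,1)$ is adequate for $m_n'$ but not for $m_n''$, whichever kernel satisfying (iv) is used.

Finally, consider the system $m'(x)=\theta(x)m(x)$, $x\in J$, which Schuster and Yakowitz (1979) proposed to identify from equally spaced measurements. Suppose instead that a nonzero solution is measured at random times whose distribution satisfies (ii) and $D_1$, and that $\theta$ is merely continuous. Take $k$ as in (iv) with $N=1$, and put $\theta_n=m_n'/m_n$.

The estimates in the proofs of Lemma 3 and Theorem 1, taken without differentiation, show that $m_n\to m$ uniformly in probability under the conditions of Corollary 1(b). Since $m$ has no zeros, $\theta_n\to\theta$ in probability, uniformly on compact subintervals of $J$, if $EY^2<\infty$ and $a_n=n^{-\alpha}$ with $0<\alpha<1/4$. If $E|Y|^3<\infty$ and $E[Y^2|X=x]$ is bounded on $J$, every $0<\alpha<1/3$ may be used.

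We have not treated multivariate designs, and we do not know whether Theorem 3(b) holds without the bounds on the density.

## REFERENCES

ALEKSANDROV, A. B., ANDERSON, J. M. and NICOLAU, A. (1999). Inner functions, Bloch spaces and symmetric measures. *Proc. London Math. Soc.* **79** 318–352.

BAE, E. and POLONIK, W. (2026). Kernel smoothing on manifolds. arXiv:2601.16777.

VON BAHR, B. and ESSEEN, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.

BERCU, B., CAPDEROU, S. and DURRIEU, G. (2016). Nonparametric estimation of the derivative of the regression function: application to sea shores water quality. arXiv:1606.06033.

BLONDIN, D. (2004). Estimation nonparamétrique multidimensionnelle des dérivées de la régression. *C. R. Acad. Sci. Paris Sér. I* **339** 713–716.

BROSSE, N. and DALALYAN, A. S. (2026). Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514.

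CALDERÓN, A. P. (1964). Intermediate spaces and interpolation, the complex method. *Studia Math.* **24** 113–190.

CARLESON, L. (1967). On mappings, conformal at the boundary. *J. Analyse Math.* **19** 1–13.

DEHEUVELS, P. and MASON, D. M. (2004). General asymptotic confidence bands based on kernel-type function estimators. *Stat. Inference Stoch. Process.* **7** 225–277.

DOUBTSOV, E. and NICOLAU, A. (2002). Symmetric and Zygmund measures in several variables. *Ann. Inst. Fourier* **52** 153–177.

EINMAHL, U. and MASON, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33** 1380–1403.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

MACK, Y. P. and SILVERMAN, B. W. (1982). Weak and strong uniform consistency of kernel regression estimates. *Z. Wahrsch. Verw. Gebiete* **61** 405–415.

NADARAYA, E. A. (1964). On estimating regression. *Theor. Probability Appl.* **9** 141–142.

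NAGAEV, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Probability* **7** 745–789.

REIMANN, H. M. (1976). Ordinary differential equations and quasiconformal mappings. *Invent. Math.* **33** 247–270.

SCHAFGANS, M. and ZINDE-WALSH, V. (2026). Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750.

SCHUSTER, E. and YAKOWITZ, S. (1979). Contributions to the theory of nonparametric regression, with application to system identification. *Ann. Statist.* **7** 139–149.

SHAPIRO, H. S. (1968). A Tauberian theorem related to approximation theory. *Acta Math.* **120** 279–292.

SONG, Y., SOHL-DICKSTEIN, J., KINGMA, D. P., KUMAR, A., ERMON, S. and POOLE, B. (2021). Score-based generative modeling through stochastic differential equations. *Internat. Conf. on Learning Representations.*

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

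WATSON, G. S. (1964). Smooth regression analysis. *Sankhyā Ser. A* **26** 359–372.

ZYGMUND, A. (1959). *Trigonometric Series*, Vol. I, 2nd ed. Cambridge Univ. Press.
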